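# ROBUST ESTIMATION OF k PRINCIPAL COMPONENTS OF AN ELLIPTIC DISTRIBUTION IN POLYNOMIAL TIME FROM O(p + k²) OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many observations a polynomial-time estimator needs to find the first $k$ principal components of a centered $p$-dimensional distribution, when an adversary replaces a small fraction $\varepsilon$ of the data. The proposed estimator reweights the data until a relaxed kurtosis index finds no heavy-tailed projection in the span of the first $k$ estimated components.

At any nonsingular normal distribution, $(p+k^2)/\varepsilon^2$ observations are shown to suffice. Each of the first $k$ eigenvalues is estimated with relative error $O(\varepsilon\log(1/\varepsilon))$. Each principal subspace of dimension less than $k$ with a constant relative eigenvalue gap is estimated within an angle $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. Earlier polynomial-time guarantees of this kind, with errors free of $k$, required order $p^2$ observations. For fixed $\varepsilon$, the result extends, up to a scale factor, to every nonsingular elliptic distribution with no atom at its center.

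The main tool is a bound, uniform over all $k$-dimensional projections of a normal sample, for convex rotation-invariant indices that are Lipschitz in operator norm. Lower bounds for low-degree polynomial tests indicate that the term $k^2$ is necessary, and that the square root in the angle is necessary below order $p^2$ observations.

## 1. Introduction

A principal component analysis usually needs only the leading components, and one outlier can ruin their classical estimates. Li and Chen [17] proposed to find them by projection pursuit (PP): maximize a robust scale over all directions, then over the directions orthogonal to the first, and so on. They proved consistency at elliptic distributions and obtained a breakdown point that does not depend on the dimension $p$. Their procedure can stop after $k$ steps, without estimating the whole dispersion matrix, but each step is a nonconvex search. This leaves open how much data $k$ robust components require when the computing time must be polynomial in both $p$ and $k$.

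Without a limit on time, order $p$ observations suffice for the whole matrix [4]. In polynomial time the two extreme cases are understood. The first component needs order $p$ observations (see [9], [14], and earlier [21]). The whole matrix can be estimated from order $p^2$ observations (see [7], [8]), and statistical query algorithms need nearly that many [10].

The closest result for intermediate $k$ is that of Jambulapati et al. [13]. From order $p$ observations they find $k$ successive near-maximizers, which capture all but a fraction $O(\varepsilon\log(1/\varepsilon))$ of the best total variance. For $k$ larger than $1/\varepsilon$, this does not control individual components. Take $\Sigma=I-vv^T$ in $R^k$, with $v=k^{-1/2}(1,\dots,1)^T$. Every coordinate axis has variance $1-1/k$, so the axes are successive near-maximizers, although the $k$-th eigenvalue is zero. To our knowledge, eigenvalue and subspace errors free of $k$ have been obtained in polynomial time only by estimating the whole matrix.

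As in [17], the location is known and equal to $0$. An **$\varepsilon$-corrupted sample** $x_1,\dots,x_n$ is obtained by drawing $n$ independent observations and letting an adversary, who sees them all, replace at most $\varepsilon n$. Put

$$L=\log(1/\varepsilon),\qquad \delta=\varepsilon L .$$

We construct an estimate $\hat\Sigma$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and orthonormal eigenvectors $a_1,\dots,a_p$, such that

$$a^T\hat\Sigma a\ge(1-\gamma)\,a^T\Sigma a\qquad\text{for all } a\in R^p, \tag{1.1}$$

$$a^T\Sigma a\ge(1-\gamma)\,a^T\hat\Sigma a\qquad\text{for all } a\in\operatorname{span}(a_1,\dots,a_k). \tag{1.2}$$

At $N(0,\Sigma)$, for $\varepsilon$ below an absolute constant, these hold with high probability with $\gamma=O(\delta)$ as soon as $n\ge(p+k^2)/\varepsilon^2$. Thus the first $\sqrt p$ components cost no more data, in order of magnitude, than the first one.

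We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The projection index is defined as follows. Let $\mathcal T$ be the set of arrays $T=(T_{abcd})$, with indices in $\{1,\dots,k\}$, that are symmetric in all four indices and are positive semidefinite with trace 1 as $k^2\times k^2$ matrices. For an $n\times k$ matrix $Z$ with rows $z_i$, put

$$\kappa(Z)=\max_{T\in\mathcal T}\ \frac1n\sum_{i=1}^n (z_i\otimes z_i)^T\,T\,(z_i\otimes z_i).$$

This is the semidefinite relaxation of the largest fourth moment of a projection, studied in [2]. Our index is the distance to the matrices for which it does not exceed the normal value 3:

$$J(Y)=n^{-1/2}\min\{\|Y-Z\| : \kappa(Z)\le3\}. \tag{1.3}$$

The estimator keeps weights $w$ in $\Delta=\{w\in[0,1]^n:\sum w_i\ge(1-\varepsilon)n\}$. It starts from $w=(1,\dots,1)$ and repeats three steps.

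1. Put $t_i=w_i$ if $w_i\ge1/2$, and $t_i=0$ otherwise. Compute $\hat\Sigma=n^{-1}\sum t_i^2x_ix_i^T$ and the standardized scores $y_i=(\hat\lambda_j^{-1/2}a_j^Tx_i)_{j\le k}$. Let $Y$ have rows $t_iy_i$, so that $Y^TY=nI$.

2. Find an affine function $\ell(Z)=\beta+n^{-1/2}\langle A,Z\rangle$ with $\|A\|_*\le1$, such that $\ell\le J$ everywhere and $\ell(Y)\ge J(Y)-\delta$. If $\ell(Y)\le c_0\delta$, stop and report $\hat\Sigma$.

3. Otherwise put $q_i=n^{-1/2}A_i^Ty_i$ if $t_i>0$, and $q_i=0$ if not, where $A_i$ is the $i$-th row of $A$. Replace $w$ by the point of $\Delta$ nearest to $w-\delta q/4$.

The absolute constant $c_0$ is specified in Section 4. Running time counts real arithmetic operations and symmetric eigendecompositions.

Several ingredients are known. Kurtosis was used as an index for outliers in [19], and certified moment bounds were used for robust estimation in [16]. Separating the current weights from the ideal ones, and comparing fourth moments with their exact normal value, are ideas of [8]. The new difficulty is that the subspace under examination has about $pk$ parameters and is influenced by the adversary. Theorem 2.1 shows that choosing it costs only $p$.

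Section 2 studies the index and proves that theorem. Section 3 records the equivariance of the estimator. Section 4 proves (1.1) and (1.2), derives the bounds for principal components, and treats elliptic and sub-Gaussian distributions. Lower bounds are given in Section 5, and some comments in Section 6.

## 2. Study of the Projection Index

**LEMMA 2.1.**

(1) $J$ is convex, and $|J(Y)-J(Y')|\le n^{-1/2}\|Y-Y'\|$.

(2) $J(YR)=J(Y)$ for orthogonal $R$, and $J(DY)\le J(Y)$ for diagonal $D$ with entries in $[-1,1]$.

(3) If $\kappa(Z)\le3$, then $n^{-1}\sum_i(z_i^Tv)^4\le3$ for every unit vector $v$.

(4) Step 2 can be carried out in time polynomial in $n$, $k$ and $1/\delta$.

*Proof.* By the symmetry of $T$, the second derivative of $z\mapsto(z\otimes z)^TT(z\otimes z)$ in a direction $h$ is $12(z\otimes h)^TT(z\otimes h)\ge0$. So $\mathcal C=\{Z:\kappa(Z)\le3\}$ is convex, which gives (1).

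The set $\mathcal C$ is invariant under $Z\mapsto ZR$ and under sign changes of rows. Since $D$ is an average of diagonal sign matrices, (2) follows. For (3), take $T=v^{\otimes4}$.

Finally, $\kappa$ is the value of a semidefinite program, so approximate membership in $\mathcal C$ can be tested in polynomial time. The set $\mathcal C$ contains the Frobenius unit ball, and by (3) its members have operator norm at most $2\sqrt n$. Hence the ellipsoid method [12, Chapter 4] approximates $H(A)=\max_{Z\in\mathcal C}\langle A,Z\rangle$, and also solves the concave problem

$$\sqrt n\,J(Y)=\max_{\|A\|_*\le1}\{\langle A,Y\rangle-H(A)\}$$

to any prescribed accuracy. Take a near-maximizer $A$, and let $-\sqrt n\,\beta$ be a close upper estimate of $H(A)$. ∎

A matrix is called standard normal if its entries are independent $N(0,1)$. The next lemma concerns one fixed projection; its argument is essentially that of [2].

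**LEMMA 2.2.** Assume that $G$ is an $n\times k$ standard normal matrix and $n\ge k^2$. Then $E\,J(G)\le Ck/\sqrt n$.

*Proof.* Let $g_i$ be the rows of $G$, let $e=\operatorname{vec}(I_k)$, and put $\xi_i=g_i\otimes g_i-e$. For $T\in\mathcal T$, symmetry gives $e^TTe=\operatorname{trace}T=1$, and hence $|Te|\le1$. Therefore

$$\kappa(G)\le1+2\Big|\frac1n\sum\xi_i\Big|+\Big\|\frac1n\sum\xi_i\xi_i^T\Big\|. \tag{2.1}$$

Here $E|n^{-1}\sum\xi_i|^2=(k^2+k)/n$ and $\|E\xi_i\xi_i^T\|=2$.

We use the following theorem of [1]. Suppose that $n\ge m$ independent vectors in $R^m$ have one-dimensional marginals with sub-exponential norms at most $\psi$. Suppose also that their largest length exceeds $\psi\sqrt m\,(n/m)^{1/4}$ with probability at most $e^{-\sqrt m}$, where $\psi\ge1$. Then, with probability at least $1-2e^{-c\sqrt m}$, their empirical second moment matrix is within $C\psi^2\sqrt{m/n}$ of its expectation in operator norm.

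The hypotheses hold for the $\xi_i$ with $m=k^2$ and an absolute $\psi$. Indeed, the marginals are centered Gaussian quadratic forms of Frobenius norm at most 1, and $|\xi_i|\le|g_i|^2+\sqrt k$. So the last term of (2.1) is at most $2+Ck/\sqrt n$ with probability at least $0.9$, once $k$ exceeds an absolute constant. For smaller $k$, Chebyshev's inequality gives the same.

Thus, with probability above $1/2$, we have $\kappa(G)\le3(1+Ck/\sqrt n)$ and $\|G\|\le C\sqrt n$. Taking $Z=G/(1+Ck/\sqrt n)$ in (1.3) shows that the median of $\sqrt n\,J(G)$ is at most $Ck$. This function of $G$ is 1-Lipschitz, so its mean exceeds its median by at most $C$. ∎

Now the projection is allowed to depend on the data.

**THEOREM 2.1.** Assume that $f$ is a convex function of $n\times k$ matrices, that $|f(Y)-f(Y')|\le\|Y-Y'\|$, and that $f(YR)=f(Y)$ for orthogonal $R$.Let $k\le p$, and let $X$ and $G$ be standard normal matrices of sizes $n\times p$ and $n\times k$. For $0<\zeta\le1/10$ and $u\ge0$, with probability at least $1-e^{-u}$,

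$$\sup_{O^TO=I_k}f(XO)\le E f(G)+C\sqrt{p\log(1/\zeta)+u}+22\,\zeta\|X\|. \tag{2.2}$$

For $k=1$ this is an inequality of the type of Chevet's [5]. A direct union bound would put $pk$ under the root. The idea of the proof is that a subgradient of $f$ has nuclear norm at most 1. After a rotation, $f$ is therefore sensitive to only a few columns, and the many remaining columns concentrate strongly enough to pay for their number.

*Proof.* (1) *Sorting the columns.* Let $f^*$ be the convex conjugate of $f$, so that $f(Y)=\max_A\{\langle A,Y\rangle-f^*(A)\}$. Then $f^*(AR)=f^*(A)$, and $f^*(A)<\infty$ implies $\|A\|_*\le1$.

Divide the columns into blocks $I_s=\{l\le k:2^s\le l<2^{s+1}\}$, for $0\le s<m$, where $m=\lfloor\log_2k\rfloor+1$. Call $d=(d_0,\dots,d_{m-1})$ a profile if each $d_s$ is a positive multiple of $1/m$ and $\sum d_s\le3$. There are $\binom{3m}{m}\le8k^3$ profiles.

Define $f_d(Y)$ as the supremum of $\langle A,Y\rangle-f^*(A)$ over those $A$ whose columns in $I_s$ have length at most $2^{-s}d_s$, for every $s$. Discard the profiles for which this is $-\infty$. Then $f_d\le f$, and $f_d$ is 1-Lipschitz in operator norm. If $Y$ and $Y'$ differ only in block $s$, then

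$$|f_d(Y)-f_d(Y')|\le d_s\min\{\|Y-Y'\|,\ 2^{-s/2}\|Y-Y'\|_F\}. \tag{2.3}$$

Given $O$, let $A$ attain the maximum for $Y=XO$. Choose an orthogonal $R$ so that the column lengths of $AR$ are the singular values $\sigma_1\ge\dots\ge\sigma_k$ of $A$. Monotonicity gives $\sum_s2^s\sigma_{2^s}\le2\sum_l\sigma_l\le2$. Rounding each $2^s\sigma_{2^s}$ up to a positive multiple of $1/m$ gives a profile $d$ with $f(XO)=f_d(XOR)$. So it is enough to prove (2.2) with $f_d$ on the left, simultaneously for all profiles.

(2) *Discretization.* Round the entries of $O$ independently and without bias to a grid of mesh $h=c\zeta/\sqrt p$. The error matrix has independent centered entries bounded by $h$. Its expected operator norm is at most $Ch\sqrt p\le\zeta$, for small enough $c$ [20, Section 4.4].

Hence some grid matrix $Q$ has $\|Q-O\|\le\zeta$. Its columns lie in the set $\mathcal N$ of grid points of length at most 2. Comparing volumes gives $|\mathcal N|\le(C/\zeta)^p$.

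Write $Q_s$ for block $s$ of $Q$, and $Q_{<s}$ for the earlier blocks. Since $\|Q^TQ-I\|\le2.1\zeta$, the projection of $Q_s$ on the column space of $Q_{<s}$ has norm at most $3\zeta$. Subtract this projection, and let $Q_s'$ be the polar factor of the remainder. Then $Q_s'$ has orthonormal columns, is orthogonal to $Q_{<s}$, depends only on $(Q_{<s},Q_s)$, and satisfies $\|Q_s'-Q_s\|\le7\zeta$.

(3) *Revealing the blocks.* Let $G_s$ be the blocks of $G$, and put

$$F_s(Y_0,\dots,Y_s)=E f_d(Y_0,\dots,Y_s,G_{s+1},\dots,G_{m-1}),\qquad F_{-1}=Ef_d(G)\le Ef(G).$$

The function $F_s$ satisfies (2.3) in its last argument.

Fix $d$, $s$ and $(Q_{<s},Q_s)$. The matrix $XQ_s'$ is standard normal and independent of $XQ_{<s}$. By Gaussian concentration, conditionally on $XQ_{<s}$,

$$F_s(XQ_{<s},XQ_s')-F_{s-1}(XQ_{<s})\le d_s\sqrt{2v} \tag{2.4}$$

except with probability $\exp(-2^sv)$.

The pair $(Q_{<s},Q_s)$ takes at most $|\mathcal N|^{2^{s+1}}$ values. Choose $v=2\log|\mathcal N|+\log(8k^3)+u+1$. Then (2.4) holds for all $d$, $s$ and $Q$, except with probability at most $e^{-u}\sum_se^{-2^s}\le e^{-u}$.

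By (2.3), replacing $Q_s'$ by $Q_s$ in (2.4) costs at most $7\zeta d_s\|X\|$. The sum over $s$ telescopes to

$$f_d(XQ)\le Ef(G)+3\sqrt{2v}+21\zeta\|X\|.$$

Finally, $f_d(XO)\le f_d(XQ)+\zeta\|X\|$ and $v\le C(p\log(1/\zeta)+u)$. ∎

## 3. Equivariance

The eigenvectors and the function $\ell$ need not be unique. Following [17], we regard every possible outcome as a version of the estimate. The results of Section 4 hold for all versions.

**THEOREM 3.1.** Assume that $P$ is a nonzero multiple of an orthogonal matrix. If $\hat\Sigma$ is a version of the estimate for $x_1,\dots,x_n$, then $P\hat\Sigma P^T$ is a version for $Px_1,\dots,Px_n$. When $k=p$, this holds for every nonsingular $P$.

*Proof.* For given weights, the matrix in Step 1 changes into $P\hat\Sigma P^T$. In both cases the score matrix can be taken to be $YR$, with $R$ orthogonal. By Lemma 2.1(2), $AR$ is then admissible in Step 2, with the same $\beta$. It gives the same value $\ell(Y)$ and the same $q$. So the two sequences of weights agree. ∎

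## 4. Accuracy at Normal and Elliptic Families

We first isolate the properties of the uncorrupted data that are needed, and analyze the procedure deterministically. We then treat the normal family and pass to the others.

For $z\in R^n$, write $\|z\|_r=(n^{-1}\sum|z_i|^r)^{1/r}$. The symbol $\circ$ denotes the coordinatewise product.

Call an $n\times p$ matrix $X$ **regular** with constant $K$ if the following conditions hold. In the first two, $v$ is any unit vector and $t\in[0,1]^n$ is any vector with $\sum(1-t_i)\le3\varepsilon n$.

(R1) $\big|\,\|t\circ Xv\|_2-1\big|\le K\delta$.

(R2) $\|z\|_4^4\ge3-K\varepsilon L^2-K\|z-t\circ Xv\|_2$ for all $z\in R^n$.

(R3) $J(XO)\le K\delta$ for all $p\times k$ matrices $O$ with orthonormal columns.

**LEMMA 4.1.** Assume that $X$ is standard normal, $\varepsilon\le1/10$, $k\le p$ and $n\ge(p+k^2)/\varepsilon^2$. There is an absolute constant $K$ such that, with probability at least $1-3e^{-\varepsilon^2n}$, every $X'$ with $\|X'-X\|\le\delta\sqrt n$ is regular with constant $K$.

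*Proof.* Such a perturbation changes the constant in (R1)–(R3) from $K$ to at most $2K+1$. So it suffices to treat $X$ itself.

Each of the following fails with probability at most $e^{-\varepsilon^2n}$:

(a) $\|X\|\le(1+3\varepsilon)\sqrt n$.

(b) For every unit $v$, the empirical distribution function of the coordinates of $Xv$ is uniformly within $C\varepsilon$ of the standard normal one.

(c) Inequality (2.2) holds for $f=\sqrt n\,J$, $\zeta=\varepsilon$ and $u=\varepsilon^2n$.

Statement (a) is the usual bound for a Gaussian matrix, and (b) is the Vapnik–Chervonenkis inequality for halfspaces (see [20]). By (a), (c) and Lemma 2.2, $J(XO)\le C\varepsilon\sqrt L$ for all $O$. This gives (R3).

Put $\xi=Xv$ and $b=2\sqrt L$, and let $\psi_i$ be $\xi_i$ clipped to $[-b,b]$. Clipping changes the standard normal moments of orders 2, 4 and 6 by at most $C\varepsilon$. Hence (b) gives

$$\|\psi\|_2^2\ge1-C\varepsilon L,\qquad \|\psi\|_4^4\ge3-C\varepsilon L^2,\qquad\|\psi\|_6^6\le C .$$

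Since $\|t\circ\xi\|_2^2\ge\|\psi\|_2^2-6\varepsilon b^2$, this and (a) give (R1).

By convexity, $z_i^4\ge4\psi_i^3z_i-3\psi_i^4$. Also $\psi_i^3\xi_i\ge\psi_i^4$. Averaging, and using the Cauchy–Schwarz inequality, we obtain

$$\|z\|_4^4\ge\|\psi\|_4^4-12\varepsilon b^4-4\|\psi\|_6^3\,\|z-t\circ\xi\|_2 .$$

This gives (R2). ∎

From now on $K$ is this constant, $c_0=3K+1$, and $\varepsilon$ is so small that $K\delta\le1/3$. In the next two lemmas, $X$ is regular and $\Sigma$ is positive definite. All but at most $\varepsilon n$ of the $x_i$ are the corresponding rows of $X\Sigma^{1/2}$, and $w^*\in\Delta$ is the indicator of these unaltered observations.

**LEMMA 4.2.** At every iteration, $\hat\Sigma\succeq(1-K\delta)^2\Sigma$. The procedure stops after at most $4\varepsilon n/\delta^2$ updates.

*Proof.* We have $\sum(1-t_i)\le2\sum(1-w_i)\le2\varepsilon n$. So (R1) applies to $t\circ w^*$, which gives the first assertion. In particular, the scores are well defined.

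Let $W$ be the $p\times k$ matrix with columns $\hat\lambda_j^{-1/2}\Sigma^{1/2}a_j$. The scores of the unaltered observations are the corresponding rows of $XW$. By the first assertion, $W_0=(1-K\delta)W$ has norm at most 1. It is therefore a convex combination of matrices with orthonormal columns, and (R3) gives $J(XW_0)\le K\delta$.

By (R1), $\|X\|\le(1+K\delta)\sqrt n$. Hence $\|X(W-W_0)\|\le2K\delta\sqrt n$, and $J(XW)\le3K\delta$.

Let $Y^*$ have row $y_i$ when $w_i^*=1$ and $t_i>0$, and row 0 otherwise. By Lemma 2.1(2), $J(Y^*)\le3K\delta$. If the procedure does not stop, then

$$q^T(w-w^*)=\ell(Y)-\ell(Y^*)\ge c_0\delta-J(Y^*)\ge\delta .$$

If $t_i>0$, then $|y_i|\le2\|Y\|=2\sqrt n$. So $|q|\le2\|A\|_F\le2$.

Projection on $\Delta$ does not increase the distance to $w^*$. Therefore each update reduces $|w-w^*|^2$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$. Initially this quantity is at most $\varepsilon n$. ∎

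**LEMMA 4.3.** When the procedure stops, (1.2) holds with $\gamma=C\delta$.

*Proof.* At that time $J(Y)\le(c_0+1)\delta$. So there is a $Z$ with $\kappa(Z)\le3$ and $\|Y-Z\|\le C\delta\sqrt n$.

Fix a unit $v\in R^k$. Put $a=\sum_{j\le k}v_j\hat\lambda_j^{-1/2}a_j$ and $\rho=|Wv|>0$. Then $a^T\hat\Sigma a=1$ and $a^T\Sigma a=\rho^2$. We must show that $d=1-\rho^2\le C\delta$, and we may assume $\rho<1$.

Split $Yv$ and $Zv$ into their parts on the unaltered and the altered observations:

$$Yv=\rho\,\xi+\eta,\qquad Zv=z'+z'',\qquad\text{where }\ \xi=t\circ w^*\circ X(Wv/\rho).$$

Both $\|z'-\rho\xi\|_2$ and $\|z''-\eta\|_2$ are at most $C\delta$. Apply (R2) to $z'/\rho$ and multiply by $\rho^4$. This gives $\|z'\|_4^4\ge3\rho^4-C\varepsilon L^2$. By Lemma 2.1(3),

$$\|z''\|_4^4\le3(1-\rho^4)+C\varepsilon L^2\le6d+C\varepsilon L^2 .$$

The vector $z''$ has at most $\varepsilon n$ nonzero coordinates, so $\|z''\|_2^2\le\sqrt\varepsilon\,\|z''\|_4^2$.

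Now $1=\|Yv\|_2^2=\rho^2\|\xi\|_2^2+\|\eta\|_2^2$, and $\|\xi\|_2^2\le1+C\delta$ by (R1). Therefore

$$d\le C\delta+2\|z''\|_2^2\le C\delta+2\sqrt{\varepsilon(6d+C\varepsilon L^2)}\le C\delta+\frac d2 . \tag{4.1}$$

This proves the lemma. ∎

Lemmas 2.1(4) and 4.1–4.3 together give the main result.

**THEOREM 4.1.** There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. Assume that $0<\varepsilon\le\varepsilon_0$, that $\Sigma$ is positive definite, that $k\le p$, and that

$$n\ge(p+k^2)/\varepsilon^2 .$$

Draw $n$ observations from $N(0,\Sigma)$. With probability at least $1-3e^{-\varepsilon^2n}$, for every replacement of at most $\varepsilon n$ of them, the procedure stops in time polynomial in $n$, and (1.1) and (1.2) hold with $\gamma=C\varepsilon\log(1/\varepsilon)$.

We next translate (1.1) and (1.2) into statements about principal components. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Let $P_j$ and $\hat P_j$ be the projections on the first $j$ eigenvectors of $\Sigma$ and $\hat\Sigma$.

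**THEOREM 4.2.** Assume that (1.1) and (1.2) hold with $\gamma\le1/20$. Then:

(1) $(1-\gamma)\lambda_j\le\hat\lambda_j\le\lambda_j/(1-\gamma)$ for $j\le k$.

(2) For $j\le k$,
$$a_j^T\Sigma a_j\ge(1-\gamma)^2\max\{a^T\Sigma a:|a|=1,\ a\perp a_1,\dots,a_{j-1}\}.$$

(3) For $i\le j<k$ with $\lambda_i>\lambda_{j+1}$,
$$\|(I-\hat P_j)P_i\|^2\le20\gamma\,\frac{\lambda_{j+1}}{\lambda_i-\lambda_{j+1}} .$$
For $i=j$, the left side equals $\|\hat P_j-P_j\|^2$.

(4) $(1-\gamma)\Sigma\preceq\hat\Sigma\preceq(1+4\gamma)\Sigma+3\lambda_kI$.

*Proof.* Part (1) follows from the Courant–Fischer formula. In (2), the maximum is at most $\hat\lambda_j/(1-\gamma)$ by (1.1), while $a_j^T\Sigma a_j\ge(1-\gamma)\hat\lambda_j$ by (1.2).

Write $M(u)=u^TMu$, and put $\Sigma'=(1-\gamma)\Sigma$ and $B=\hat\Sigma-\Sigma'$. Then $B\succeq0$, and $B(a)\le2\gamma\hat\Sigma(a)$ on the span of $a_1,\dots,a_k$.

In (3) we may assume $\lambda_i-\lambda_{j+1}\ge20\gamma\lambda_{j+1}$, since otherwise the bound exceeds 1. Put $\tau=\hat\lambda_{j+1}$ and $\lambda=(1-\gamma)\lambda_i$. By (1),

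$$\tau\le1.1\,\lambda_{j+1},\qquad\lambda-\tau\ge0.8\,(\lambda_i-\lambda_{j+1}).$$

Let $\theta=\|(I-\hat P_j)P_i\|$. Choose unit vectors $z$ and $u_0$, in the ranges of $I-\hat P_j$ and $P_i$, with $z^Tu_0=\theta$. Put $u=(\Sigma')^{-1}u_0$, $a=\hat P_ju$ and $r=u-a$. Then $|r|\le\theta/\lambda$ and $\Sigma'(u)\le1/\lambda$. Also

$$\Sigma'(r)\le\tau|r|^2\le\Sigma'(u).$$

It follows that $\Sigma'(a)\le4/\lambda$, and hence $B(a)\le9\gamma/\lambda$.

Since $z^T\hat\Sigma a=0$, we have $\theta=z^T\Sigma'u=z^T\Sigma'r-z^TBa$. Applying the Cauchy–Schwarz inequality to both terms together,

$$\theta^2\le\{\Sigma'(z)+B(z)\}\{\Sigma'(r)+B(a)\}\le\tau\Big(\frac{\tau\theta^2}{\lambda^2}+\frac{9\gamma}{\lambda}\Big).$$

Thus $\theta^2\le9\gamma\tau/(\lambda-\tau)$, which gives (3).

For (4), any $u$ satisfies

$$B(u)\le2B(\hat P_ku)+2B(u-\hat P_ku)\le4\gamma\hat\Sigma(u)+2\hat\lambda_k|u|^2 .$$

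Rearrange and use (1). ∎

Now consider an elliptic distribution, that of $R\,\Sigma^{1/2}U$. Here $U$ is uniform on the sphere, and $R>0$ is independent of $U$ with an unknown law. No moments are assumed, and $\Sigma$ is determined only up to a factor.

**THEOREM 4.3.** Assume that $\varepsilon$ is below an absolute constant, $k\le p$ and $n\ge C(p+k^2)/\varepsilon^2$. There is a randomized estimator with the following property. Given an $\varepsilon$-corrupted sample from any such distribution with $\Sigma$ positive definite, with probability at least $0.9$ it satisfies (1.1) and (1.2) with $\gamma=C\delta$ and with some positive multiple of $\Sigma$ in place of $\Sigma$. Its running time is a polynomial in $n$ plus a term depending only on $\varepsilon$.

*Proof.* Write the uncorrupted observations as $R_i'\Sigma^{1/2}g_i$, where $R_i'>0$ and the $g_i$ are the rows of a standard normal matrix $X$. Let $r=\min(p,\lceil\varepsilon^{-2}\rceil)$. Let $\bar x$ denote the first $r$ coordinates of $x$, and $\bar\Sigma$ the corresponding block of $\Sigma$. We use these coordinates to remove the radial factor.

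For nonzero $a,b\in R^r$, the variables $a^T\bar x$ and $b^T\bar x$ have opposite signs with probability $\angle_{\bar\Sigma}(a,b)/\pi$. Here $\angle_S$ is the angle in the inner product defined by $S$.

Take a random subsample of size $Cr/\varepsilon^2$. With probability at least $0.99$, at most a fraction $2\varepsilon$ of it is altered and, by the Vapnik–Chervonenkis inequality, all observed frequencies of opposite signs are within $3\varepsilon$ of these probabilities.

Find a positive definite $S$ for which all these frequencies are within $3\varepsilon$ of $\angle_S(a,b)/\pi$. This is a semialgebraic problem whose size is bounded in terms of $\varepsilon$. Quantifier elimination solves it in a number of operations depending only on $\varepsilon$.

Angles under $S$ and $\bar\Sigma$ now differ by at most $6\pi\varepsilon$. Choose coordinates in which $\bar\Sigma=I$ and $S$ is diagonal, with extreme eigenvalues $s_1\ge s_r$. The pair $e_1\pm e_r$ gives $(s_1-s_r)/(s_1+s_r)\le6\pi\varepsilon$. Hence, for some $\mu>0$,

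$$\mu\bar\Sigma\preceq S\preceq(1+C\varepsilon)\mu\bar\Sigma .$$

If $r=p$, report $S$.

Otherwise multiply each $x_i$ by $(r/\bar x_i^TS^{-1}\bar x_i)^{1/2}$, or by 0 if $\bar x_i=0$. An unaltered observation becomes $\sigma_i(\mu\Sigma)^{1/2}g_i$, where

$$\sigma_i=(1+O(\varepsilon))\sqrt r/\chi_i$$

and the $\chi_i^2$ are independent chi-square variables with $r\ge\varepsilon^{-2}$ degrees of freedom.

Each $\chi_i/\sqrt r$ is within $C\varepsilon\sqrt L$ of 1, except with probability $\varepsilon/2$. So with probability at least $0.99$, all but $\varepsilon n$ of the $\sigma_i$ are within $C\varepsilon\sqrt L$ of 1. Count the exceptions as altered, and set their $\sigma_i$ equal to 1.

For small $\varepsilon$, the matrix $\operatorname{diag}(\sigma_i)X$ is then within $\delta\sqrt n$ of $X$. Apply Lemmas 4.1–4.3 with $2\varepsilon$ and $\mu\Sigma$. ∎

Elliptic symmetry can be replaced by a tail condition, at some loss in accuracy. The passage from normal to sub-Gaussian data by majorizing measures is an idea of [6].

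**THEOREM 4.4.** Assume that the uncorrupted observations are $\Sigma^{1/2}g_i$, with $\Sigma$ positive definite. Assume that the $g_i$ are centered, have identity covariance, and have all one-dimensional marginals of sub-Gaussian norm at most a known $\sigma$.

If $\varepsilon\le\varepsilon_0(\sigma)$, $k\le p$ and $n\ge C(p+k^2)/\varepsilon^2$, then a polynomial-time estimator satisfies (1.1) and (1.2) with $\gamma=C(\sigma)\sqrt\varepsilon$, with probability at least $0.9$.

*Proof.* Let $X$ have rows $g_i$. With probability at least $0.99$, (R1) holds with a constant depending on $\sigma$. This follows as in Lemma 4.1, clipping at $C\sigma\sqrt L$ and using [20, Theorem 4.6.1] for (a).

Let $N$ be the norm with unit ball $\{Y:J(Y)\le K\delta\}$, and put $N'(X)=\sup_ON(XO)$. For a standard normal matrix, Lemma 4.1 shows that the median of the seminorm $N'$ is at most 1. Its mean is therefore at most $C$.

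Now $N'$ is a supremum of linear forms, and each $\langle A,X\rangle$ has sub-Gaussian norm at most $C\sigma\|A\|_F$. Talagrand's comparison theorem [20, Section 8.6] says that the expected supremum of such a process is at most $C\sigma$ times that of the Gaussian one. By Markov's inequality, $N'(X)\le b$ with probability at least $0.99$, where $b=C\sigma\ge1$.

Thus (R3) holds for the index $J(Y/b)$. Run the procedure with this index, and with $c_0$ adjusted to the constant in (R1). Lemma 4.2 is unchanged, since it does not use (R2). In Lemma 4.3 we now have $\|z''\|_4^4\le3b^4$. The first inequality of (4.1) then gives $d\le C(\sigma)\delta+2b^2\sqrt{3\varepsilon}$. ∎

## 5. Lower Bounds

Even without outliers, estimating $\lambda_1$ with a small relative error $\gamma$ requires order $p/\gamma^2$ observations [3]. This accounts for the term $p$. The term $k^2$ has a computational origin, and we prove that it is needed by low-degree polynomial tests.

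For two laws $\mathbb P$ and $\mathbb Q$ of the whole sample, put

$$\operatorname{Adv}_D=\sup_\phi\frac{E_{\mathbb P}\phi-E_{\mathbb Q}\phi}{(\operatorname{Var}_{\mathbb Q}\phi)^{1/2}},$$

where $\phi$ ranges over nonconstant polynomials of degree at most $D$. If this is small, no such polynomial separates the two laws.

The lemma below is a standard calculation (compare [18]). The first construction after it adapts the hidden-direction examples of [10] and [18]. The second follows the regression example of [11].

Let $h_j$ be the orthonormal Hermite polynomials. Their three-term recurrence gives $|h_j(x)|\le(1+|x|)^j$. For $N\sim N(0,1)$ we also have

$$E\,h_j(\sqrt{1-\gamma}\,N+\sqrt\gamma\,x)=\gamma^{j/2}h_j(x). \tag{5.1}$$

**LEMMA 5.1.** Let $(s,t)$ be a random pair with $t$ real, and put $\alpha_j=E\{E(h_j(t)\mid s)^2\}$. Assume that $\alpha_1=\alpha_2=\alpha_3=0$.

Under $\mathbb P$, draw $v$ uniformly from the unit sphere of $R^d$. Then draw $n$ independent copies of $(s,x)$, where $x=tv+(I-vv^T)g$ and $g$ is an independent standard normal vector. Under $\mathbb Q$, let $x$ be standard normal and independent of $s$. Then

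$$\log(1+\operatorname{Adv}_D^2)\le n\sum_{j\ge4}\alpha_j(D/d)^{j/2}.$$

*Proof.* Enlarge the class of $\phi$ to all polynomials of degree at most $D$ in the $x$'s, with square-integrable coefficients depending on the $s$'s. For a multi-index $\nu$ with $|\nu|=j$, the product Hermite polynomial $h_\nu$ satisfies

$$E(h_\nu(x)\mid s,v)=(j!/\nu!)^{1/2}\,v^\nu\,E(h_j(t)\mid s).$$

Let $v'$ be an independent copy of $v$. By Parseval's identity and the multinomial theorem,

$$1+\operatorname{Adv}_D^2\le\sum_{j_1+\dots+j_n\le D}E(v^Tv')^{j_1+\dots+j_n}\prod_{i}\alpha_{j_i}.$$

For $m\le D$ we have $0\le E(v^Tv')^m\le(D/d)^{m/2}$. So the right side is at most $\{1+\sum_{j\ge4}\alpha_j(D/d)^{j/2}\}^n$. ∎

In the next theorem, $\mathbb Q$ is a sample from $N(0,\Sigma_0)$. Under $\mathbb P$, a matrix $\Sigma_v$ is drawn at random, and the sample comes from a law within total variation distance $\varepsilon/2$ of $N(0,\Sigma_v)$. Such a sample is $\varepsilon$-corrupted except with probability $e^{-\varepsilon n/6}$.

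**THEOREM 5.1.** Assume that $0<\varepsilon\le1/2$ and $p\ge2$.

(1) Let $k\le p$, $0<\gamma\le1/2$ and $D\le c\varepsilon^2k/\gamma^2$. There is such a pair, with $\lambda_k(\Sigma_0)=1$ and $\lambda_k(\Sigma_v)=1-\gamma$, for which
$$\log(1+\operatorname{Adv}_D^2)\le C\,\frac{n\gamma^4D^2}{\varepsilon^2k^2}.$$

(2) Let $D\le c\varepsilon^2p$. There is such a pair in which both matrices have $\lambda_1\ge4$ and $\lambda_2\le1$, their first eigenvectors make an angle of at least $\sqrt\varepsilon/17$, and
$$\log(1+\operatorname{Adv}_D^2)\le C\,\frac{nD^2}{\varepsilon^2p^2}.$$

*Proof.* (1) Let $\Sigma_0=I_k\oplus\frac14I_{p-k}$ and $\Sigma_v=\Sigma_0-\gamma vv^T$, with $v$ in the first $d=k$ coordinates. The other coordinates form $s$.

Put $\eta=\varepsilon/2$. Let $\xi$ be 0 with probability $1-\eta$, and $\pm\eta^{-1/2}$ with probability $\eta/2$ each. Put $t=\sqrt{1-\gamma}\,N+\sqrt\gamma\,\xi$, independently of $s$. When $\xi=0$, the observation has law $N(0,\Sigma_v)$.

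The first three moments of $t$ are those of $N$. For $j\ge4$ we have $|Eh_j(\xi)|\le2\eta(2/\sqrt\eta)^j$, so (5.1) gives $\alpha_j\le\varepsilon^2(8\gamma/\varepsilon)^j$. The series in Lemma 5.1 is then bounded by a geometric series with ratio at most $1/2$, which gives the claim.

(2) Let $d=p-1$, $s\sim N(0,4)$ and $\Sigma_0=\operatorname{diag}(4,1,\dots,1)$. Put $\theta=\sqrt\varepsilon/16$ and $\mu=\theta s$.

Let $\Sigma_v$ be the covariance of $(s,x)$ when $t=\mu+N/\sqrt2$. In the plane of the first axis and $v$, it is

$$\begin{pmatrix}4&4\theta\\4\theta&\tfrac12+4\theta^2\end{pmatrix}.$$

The determinant is 2, and the larger eigenvalue lies between 4 and $4.5+4\theta^2$. So the eigenvalues are as stated. The first eigenvector makes an angle with the first axis whose tangent is at least $\theta$.

Now replace $\mu$ by a variable $\xi$ whose conditional moments of orders 1, 2, 3, given $s$, are $0$, $1/2$, $0$. Put $\omega=\varepsilon/4+16\mu^2$. If $\omega>1$, take $\xi=\pm1/\sqrt2$ with equal probabilities. Otherwise take $\xi=\mu$ with probability $1-\omega$, and $\xi=\zeta/\sqrt\omega$ with probability $\omega$, where

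$$E\zeta=-\frac{(1-\omega)\mu}{\sqrt\omega},\qquad E\zeta^2=\frac12-(1-\omega)\mu^2,\qquad E\zeta^3=-(1-\omega)\mu^3\sqrt\omega .$$

These three numbers are bounded, and the variance is at least $3/8$. So $\zeta$ can be taken to have a two-point law with $|\zeta|\le C$.

The probability of a replacement is at most $E\omega=\varepsilon/2$. For $t=\xi+N/\sqrt2$ we have $\alpha_1=\alpha_2=\alpha_3=0$. By (5.1) and $\omega\ge\varepsilon/4$, for $j\ge4$,

$$|E(h_j(t)\mid s)|\le E\{(1+|\xi|)^j\mid s\}\le\varepsilon(C/\sqrt\varepsilon)^j .$$

Apply Lemma 5.1 as before. ∎

An estimate of $\lambda_k$ with relative error below $\gamma/3$ would distinguish the laws in (1). Taking $\gamma$ of order $\delta$ shows that low-degree tests need $k^2/\varepsilon^2$ observations, up to powers of $L$ and $D$. This matches Theorem 4.1.

Likewise, (2) shows that such tests cannot detect an angle $c\sqrt\varepsilon$ from much fewer than $\varepsilon^2p^2/D^2$ observations, even for the first component. This matches Theorem 4.2(3) up to a factor $\sqrt L$.

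## 6. Some Comments

(1) Li and Chen [17] gave a maximizing and a minimizing procedure, with the same consistency properties. The results above separate the two goals. At a normal distribution, the $\sqrt p$ largest eigenvalues can be estimated robustly in polynomial time from order $p$ observations. By Theorem 5.1(1) with $k=p$, low-degree tests need nearly $p^2$ observations for the single smallest one.

(2) The lower bounds are theorems about low-degree polynomials. For general polynomial-time algorithms they are only evidence, and such evidence can fail; see [15] for an example in subspace recovery. The upper bounds use no conjecture.

(3) The tolerated fraction $\varepsilon_0$ does not depend on $p$, $k$ or $\Sigma$, but it is small. We do not obtain the breakdown point $1/2$ of [17]. The running time is a polynomial of high degree, and no claim of practical speed is made.

(4) For normal data the location need not be known. Apply the procedure to the differences of disjoint pairs, divided by $\sqrt2$. This halves the sample and at most doubles $\varepsilon$.

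(5) Theorem 2.1 uses nothing specific to fourth moments. It applies to any convex, rotation-invariant index that is Lipschitz in operator norm. So it may be useful for other PP-type procedures in which a subspace is chosen and examined on the same data.
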